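# Sign-Regressor Adaptive Filtering for Markovian Parameters: The Exact Exponent of Convergence to the Switching ODE Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sign-regressor filter with stepsize $\mu$ is known to converge weakly to a Markov switched differential equation when its parameter is a finite irreducible Markov chain with transition rate proportional to $\mu$. This paper determines the exponent of that convergence in every dimension. The signals are bounded and satisfy a mixing-type condition, and the mean dynamics are stable. In the long run, the Wasserstein distance between the law of the iterate and that of the limit is at most $\mu^{\min\{1,(1+\theta)/2\}}$, up to a power of $|\log\mu|$. Here $\theta$ is an explicit ratio of an exit rate of the chain to a contraction rate of the filter. For nondegenerate noise we prove a lower bound with the same exponent, and the order is then exactly $\mu$ when $\theta>1$. We also obtain finite-time bounds, and a pathwise estimate that is uniform in time and in the ratio of the two rates.

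**Key Words:** Sign-regressor algorithm, regime switching, stochastic approximation, Wasserstein distance, rate of convergence.

## I. Introduction

This paper concerns the accuracy of the switching ODE approximation in adaptive filtering. Given regressors $\varphi_n\in\mathbb R^r$ and observations $y_n\in\mathbb R$, the sign-regressor algorithm is
$$\varsigma_{n+1}=\varsigma_n+\mu\,\mathrm{Sgn}(\varphi_n)(y_n-\varphi_n'\varsigma_n),\tag{1}$$
where Sgn acts on each component. Suppose that the parameter to be tracked is a Markov chain $\alpha_n$ with transition matrix $I+\varepsilon Q$. Yin, Hashemi and Wang [1, Theorem III.1] proved that, for $\varepsilon=\mu\to0$, the interpolated iterates converge weakly to the solution of
$$\dot x(t)=G(\alpha(t)-x(t)),\qquad x(0)=\varsigma_0.\tag{2}$$
Here $\alpha(\cdot)$ is a continuous-time chain and $G$ is the average of $\mathrm{Sgn}(\varphi_n)\varphi_n'$. That theorem gives no rate, and it controls only bounded time intervals.

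Switching limits for related algorithms appear in [2, 3, 4], where rates are discussed through weak limits of scaled errors. For a constant target there are quantitative stability results [5] and Gaussian approximations [6, 7]. Mean square tracking bounds for drifting targets are given in [8]. The closest quantitative result with a switched limit that we know is due to Bouguet and Cloez [9]. They bound the error from above, for smooth test functions, for a decreasing-gain average without observation noise. Square-root fluctuations in a related decreasing-gain model are studied in [10]. To our knowledge, the optimal rate in the limit (2) has not been determined.

We find the optimal exponent for the Wasserstein distance $W_n$ between the laws of $(\varsigma_n,\alpha_n)$ and $(x(t),\alpha(t))$, where $t=n\mu$. Up to powers of $|\log\mu|$ and $t$, the order is
$$\mu+\mu^{(1+\theta)/2}+\mu^{1/2}e^{-\kappa_*t},$$
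with $\theta$ and $\kappa_*$ defined in (3). The upper bound holds under the hypotheses of [1]. It requires neither stationary signals nor any restriction on the Jordan form of $G$ or on the positions of the states. The lower bound requires nondegenerate noise, and either a stationary chain or $t\ge K|\log\mu|$. Thus the usual order $\sqrt\mu$ is correct at a fixed time, whereas the long-run exponent can be any number in $[1/2,1]$.

Several ideas come from earlier work. Ratios of switching rates to contraction rates are known to govern singularities of invariant densities of switched systems [11, 12, 13]. That regularity affects the speed of a zero-noise limit is known for expanding maps [14]. Integration by parts in jump times goes back at least to [15] and is used for switched flows in [16]. The additional difficulty here is that the error of the algorithm depends roughly on the same jump times that smooth the limit. We handle this with three independent groups of jumps.

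Section II gives the assumptions. Section III states the main theorem and proves the pathwise estimates. Sections IV and V prove the upper and lower bounds. Section VI contains examples and remarks.

## II. Formulation

Let $y_n=\varphi_n'\alpha_n+e_n$, and let $\varsigma_0$ be nonrandom. With $A_n=\mathrm{Sgn}(\varphi_n)\varphi_n'$ and $b_n=\mathrm{Sgn}(\varphi_n)e_n$, algorithm (1) reads
$$\varsigma_{n+1}=\varsigma_n+\mu[A_n(\alpha_n-\varsigma_n)+b_n].$$
Write $E_n$ for conditional expectation given $\mathcal F_n=\sigma\{\varphi_j,e_j:j<n\}$.

**(A1)** The process $\alpha_n$ is a Markov chain on $\mathcal M=\{a_1,\dots,a_{m_0}\}\subset\mathbb R^r$, $m_0\ge2$. Its initial law is $p_0$ and its transition matrix is $I+\varepsilon Q$, where $Q=(q_{ij})$ is an irreducible generator with stationary law $\nu$.

**(A2)** The signals $\{(\varphi_n,e_n)\}$ are bounded and independent of the chain. There is a matrix $G$, all of whose eigenvalues have positive real parts, such that for all $N\ge n$,
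$$\Big|\sum_{j=n}^NE_n(A_j-G)\Big|\le K,\qquad\Big|\sum_{j=n}^NE_nb_j\Big|\le K.$$

The last condition is used only for lower bounds.

**(A3)** For some $c_e>0$ and every $n$, the conditional covariance matrix of $(e_0,\dots,e_n)$ given the whole regressor sequence is at least $c_eI$ almost surely.

**Remark II.1** Condition (A2) is that of [1], written with partial sums in place of convergent series. Since $\operatorname{tr}G\ge0$, the stability required there has to be read as stability of $-G$. Condition (A3) holds, for example, for stationary noise that is independent of the regressors and has a spectral density bounded away from zero.

Let $\alpha(\cdot)$ have generator $(\varepsilon/\mu)Q$ and initial law $p_0$, and let $x(\cdot)$ solve (2). Define
$$W_n=\sup_f\big|Ef(\varsigma_n,\alpha_n)-Ef(x(n\mu),\alpha(n\mu))\big|,$$
where the supremum is over all $f$ with $|f(y,a)-f(\tilde y,\tilde a)|\le|y-\tilde y|+|a-\tilde a|$.

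A *left eigenpair* $(\lambda,v)$ consists of $\lambda\in\mathbb C$ and a complex unit row vector $v$ with $vG=\lambda v$. Let $Q_v$ be obtained from $Q$ by replacing $q_{ij}$ with zero whenever $va_i\ne va_j$. Set
$$\kappa(v)=-\max\operatorname{Re}\operatorname{spec}(Q_v),\qquad \kappa_*=\min_{(\lambda,v)}\kappa(v),\qquad \theta=\min_{(\lambda,v)}\frac{\kappa(v)}{\operatorname{Re}\lambda}.\tag{3}$$
The minima exist because only finitely many matrices $Q_v$ occur.

**Remark II.2** For a chain with generator $Q$, the vector $e^{sQ_v}\mathbf 1$ lists the probabilities that $v\alpha(\cdot)$ stays constant for time $s$. Thus $\kappa(v)\ge0$ is an exit rate, and $\theta=0$ exactly when some left eigenvector is constant on $\mathcal M$. If every left eigenvector separates the states, as it does for $r=1$, then $\theta=\min_i|q_{ii}|/\max\operatorname{Re}\lambda$.

Throughout, $\mu$ and $\varepsilon$ are sufficiently small. Positive constants $K,c$ may change from line to line and do not depend on $n,\mu,\varepsilon,p_0$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $\lambda_0$ and $\Lambda$ be the smallest and largest real parts of the eigenvalues of $G$. Fix $0<\gamma<\lambda_0/2$ and put $B=I-\mu G$. Then
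$$|e^{-Gs}|\le Ke^{-2\gamma s},\qquad |B^k|\le Ke^{-2\gamma\mu k},\qquad |B^{\lfloor s/\mu\rfloor}-e^{-Gs}|\le K\mu e^{-\gamma s}.\tag{4}$$

## III. Asymptotic Properties: Rates of Convergence

### 3.1. Rate in Distribution: $\varepsilon=\mu$

**Theorem III.1** Assume (A1) and (A2). Let $\varepsilon=\mu$ and $t=n\mu\ge1$.

(i) For every initial law,
$$W_n\le K\Big[\mu+\mu^{(1+\theta)/2}|\log\mu|^K+\mu^{1/2}t^Ke^{-\kappa_*t}\Big].$$

(ii) Assume also (A3). If $p_0=\nu$, or if $p_0$ is arbitrary and $t\ge K|\log\mu|$, then
$$W_n\ge c\Big[\mu+\mu^{(1+\theta)/2}+\mu^{1/2}e^{-\kappa_*t}\Big].$$

The case $\varepsilon=\beta\mu$ with fixed $\beta>0$ follows on replacing $Q$ by $\beta Q$, which multiplies $\theta$ and $\kappa_*$ by $\beta$. Theorem III.3 below also gives $W_n\le K\sqrt\mu$. Together these bounds yield the following.

**Corollary III.2** Assume (A1)–(A3) and $\varepsilon=\mu$. Let $W$ be either $\liminf_nW_n$ or $\limsup_nW_n$.

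(i) If $\theta=0$, then $c\sqrt\mu\le W\le K\sqrt\mu$.

(ii) If $0<\theta\le1$, then $c\mu^{(1+\theta)/2}\le W\le K\mu^{(1+\theta)/2}|\log\mu|^K$.

(iii) If $\theta>1$, then $c\mu\le W\le K\mu$.

### 3.2. Pathwise Rate: Arbitrary $\varepsilon/\mu$

**Theorem III.3** Under (A1) and (A2), the two chains can be coupled so that $P(\alpha_k\ne\alpha(k\mu)\text{ for some }k\le n)\le Kn\varepsilon^2$ and
$$\sup_kP(\alpha_k\ne\alpha(k\mu))\le K\varepsilon,\qquad \sup_{t\ge0}E\sup_{t\le s\le t+1}|\varsigma_{\lfloor s/\mu\rfloor}-x(s)|\le K(\sqrt\mu+\varepsilon).$$

For $\varepsilon=\mu$ this contains the weak convergence of [1, Theorem III.1]. The proof uses three lemmas that are also needed later. The first is the standard martingale decomposition underlying perturbed test functions [17].

**Lemma III.4** Let $\chi_j$ be the sequence $A_j-G$ or the sequence $b_j$. Let $L_j$, $k\le j<n$, be bounded $\mathcal F_j$-measurable linear maps, and put $\mathcal V=\|L_k\|_4+\sum_j\|L_{j+1}-L_j\|_4$. Then
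$$\Big|E\sum_{j=k}^{n-1}L_j\chi_j\Big|\le K\mathcal V,\qquad \Big\|\max_{m\le n}\Big|\sum_{j=k}^{m-1}L_j\chi_j\Big|\Big\|_4\le K\Big(\sum_j\|L_j\|_4^2\Big)^{1/2}+K\mathcal V.$$

**Proof.** By (A2), $R_j=\sum_{i=j}^{n-1}E_j\chi_i$ is bounded, and $\chi_j-(R_j-R_{j+1})$ is a bounded martingale difference. Apply the Burkholder and Minkowski inequalities to the martingale part, and sum the remainder by parts. $\square$

Put $\Phi_{n,k}=(I-\mu A_{n-1})\cdots(I-\mu A_k)$, with $\Phi_{n,n}=I$. For $0\le s\le t=n\mu$, define
$$\Delta(s)=\Phi_{n,n-\lfloor s/\mu\rfloor}-e^{-Gs}.$$

**Lemma III.5** We have $\|\Phi_{n,k}\|_4\le Ke^{-\gamma\mu(n-k)}$ and
$$\|\Delta(s)\|_4\le K\sqrt\mu\,e^{-\gamma s},\qquad |E\Delta(s)|\le K\mu e^{-\gamma s},\tag{5}$$
$$\|\Delta(s)-\Delta(\tilde s)\|_4\le K\big(\mu+\sqrt{\mu|s-\tilde s|}\big).\tag{6}$$

**Proof.** For $k\le m\le n$,
$$D_{m,k}:=\Phi_{m,k}-B^{m-k}=-\mu\sum_{j=k}^{m-1}B^{m-1-j}(A_j-G)\Phi_{j,k}.$$
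Let $\Theta=\max_{k\le j\le n}e^{\gamma\mu(j-k)}\|\Phi_{j,k}\|_4$. The maps $L_j\chi=\mu B^{m-1-j}\chi\Phi_{j,k}$ satisfy
$$\|L_j\|_4+\mu^{-1}\|L_{j+1}-L_j\|_4\le K\mu\Theta e^{-\gamma\mu(m-k)}e^{-\gamma\mu(m-j)}.$$
Lemma III.4 gives
$$\|D_{m,k}\|_4\le K\sqrt\mu\,\Theta e^{-\gamma\mu(m-k)},\qquad |ED_{m,k}|\le K\mu\Theta e^{-\gamma\mu(m-k)}.$$
Hence $\Theta\le K+K\sqrt\mu\,\Theta$, so $\Theta\le K$. With (4), this proves the first assertion and (5).

For (6), let $k<l\le n$ and $u=\mu(l-k)\le2$. Then
$$D_{n,k}-D_{n,l}=D_{n,l}(\Phi_{l,k}-I)+B^{n-l}D_{l,k}.$$
Here $|\Phi_{l,k}-I|\le Ku$, and Lemma III.4 gives $\|D_{l,k}\|_4\le K\sqrt{\mu u}$. Together with (4), this proves (6) for $|s-\tilde s|\le1$. The remaining case follows from (5). $\square$

Now let $a:[0,t]\to\mathcal M$ be a nonrandom right-continuous step function. Let $\hat\varsigma_k$ be the iterates with parameters $a(k\mu)$, and let $x$ solve (2) with parameter $a(\cdot)$. A jump at time $t-s_j$ is said to have *age* $s_j$ and *vector* $d_j=a(t-s_j)-a((t-s_j)-)$. Put
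$$Y=1+\sum_je^{-\gamma s_j},\qquad U=\hat\varsigma_n-x(t).$$

**Lemma III.6** We have
$$x(t)=a(t)+e^{-Gt}(\varsigma_0-a(0))-\sum_je^{-Gs_j}d_j,\tag{7}$$
$$U=\Delta(t)(\varsigma_0-a(0))+\mu\sum_{k<n}\Phi_{n,k+1}b_k-\sum_j\Delta(s_j)d_j,\tag{8}$$
$$\|U\|_4\le K(\sqrt\mu+\mu Y),\qquad |EU|\le K\mu Y.\tag{9}$$

**Proof.** Variation of constants, applied to $x-a$ and to $\hat\varsigma_k-a(k\mu)$, gives (7) and (8).

Let $\bar\varsigma_k$ be the recursion with $(G,0)$ in place of $(A_k,b_k)$. Formula (8) for that recursion and (4) give $|\bar\varsigma_n-x(t)|\le K\mu Y$. Moreover,
$$\hat\varsigma_n-\bar\varsigma_n=\mu\sum_{j<n}B^{n-1-j}\big[(A_j-G)(a(j\mu)-\hat\varsigma_j)+b_j\big].$$
The bound on $\Phi$ and the boundedness of the inputs imply $\|\hat\varsigma_j\|_4\le K$ and $\|\hat\varsigma_{j+1}-\hat\varsigma_j\|_4\le K\mu$. Thus Lemma III.4 applies to both parts of the sum, with $\sum\|L_j\|_4^2\le K\mu$ and $\mathcal V\le K\mu Y$. This proves (9). $\square$

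**Completion of the Proof of Theorem III.3.** The transition matrices $I+\varepsilon Q$ and $e^{\varepsilon Q}$ of $\alpha_k$ and $\alpha(k\mu)$ differ by $O(\varepsilon^2)$. Start the chains together, independently of the signals. Couple each step maximally when they agree, and run them independently otherwise.

A separation has probability at most $K\varepsilon^2$ per step. By irreducibility, separated chains meet within $m=\lceil1/\varepsilon\rceil$ steps with probability at least $c$. The disagreement probabilities $\pi_k$ therefore satisfy $\pi_{k+m}\le(1-c)\pi_k+K\varepsilon$, and $\pi_k\le K\varepsilon$ for $k<m$. This proves both claims about the chains.

Let $\hat\varsigma$ be driven by $\alpha(\cdot)$. Since $\varsigma_n-\hat\varsigma_n=\mu\sum_{k<n}\Phi_{n,k+1}A_k(\alpha_k-\alpha(k\mu))$, independence gives
$$E|\varsigma_n-\hat\varsigma_n|+E|\alpha_n-\alpha(n\mu)|\le K\varepsilon.\tag{10}$$
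Put $z_k=\varsigma_k-x(k\mu)$. Since $EY\le K(1+\varepsilon/\mu)$, estimates (9) and (10) give $E|z_k|\le K(\sqrt\mu+\varepsilon)$. Also,
$$z_{k+1}=(I-\mu A_k)z_k+\mu\big[(A_k-G)(\alpha_k-x(k\mu))+b_k\big]+r_k,$$
where $E|r_k|\le K\mu(\mu+\varepsilon)$. Condition on the chains and apply Lemma III.4 to the middle term. Over $O(1/\mu)$ steps, its maximal partial sum has expectation at most $K(\sqrt\mu+\varepsilon)$. The discrete Gronwall inequality and the Lipschitz continuity of $x$ finish the proof. $\square$

**Remark III.7** The centering at $x(n\mu)$ cannot be replaced by $\alpha_n$. Let $\varepsilon=\mu$. Over a short fixed interval, $x$ moves by less than $|a_1-a_2|/4$, while the chain ends at each of $a_1,a_2$ with conditional probability at least $c$. Hence $E|x(t)-\alpha(t)|\ge c$ for $t\ge1$, and Theorem III.3 gives $E|\varsigma_n-\alpha_n|\ge c$. The mean square bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$ stated in [1, Theorem IV.1] therefore fails in this regime, and we do not use it.

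## IV. Upper Order Estimates

From now on, $\varepsilon=\mu$ and $t=n\mu\ge1$.

### 4.1. Smoothing by Jump Times

Consider a group of jumps with vectors $d_j$ and ages confined to intervals $I_j$. Put $g_j(s)=Ge^{-Gs}d_j$. Call the group *$\rho$-spanning* if, for every real unit vector $\xi$, it contains a jump with $\inf_{s\in I_j}|\xi'g_j(s)|\ge\rho$.

**Lemma IV.1** Let $\rho,\ell\in(0,1]$. Suppose that the parameter path is fixed except for the ages in three disjoint $\rho$-spanning groups, each of at most $N$ jumps. Suppose that these ages are independent of each other and of the signals, and that each is uniform on an interval of length $\ell$ containing no other jump. Put $R=N^2/(\ell\rho)$. Then, for every 1-Lipschitz $f$,
$$|Ef(\hat\varsigma_n)-Ef(x(t))|\le K\mu R\,EY^3,$$
with $K$ independent of $N,\ell,\rho$.

**Proof.** We may assume that $f$ is smooth. Since $Y$ varies by at most a factor $e^\gamma$, we may replace it by its supremum. Split (7) and (8) as
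$$x(t)=X=X_0+X_1+X_2+X_3,\qquad U=U_0+U_1+U_2+U_3,$$
where $X_k,U_k$ collect the terms of group $k$ for $k=1,2,3$. Write $E_s$ for expectation over the ages, with the signals fixed.

*Step 1: Translating one group.* Fix $k$, and let $C$ be the closed cube of the ages $s=(s_j)$ of this group. On $C$ we have $M(s):=\sum_jg_j(s_j)g_j(s_j)'\ge\rho^2I$. For $z\in\mathbb R^r$, define a vector field by $V_j(s)=g_j(s_j)'M(s)^{-1}z$. Since $\partial_jX_k=g_j$,
$$V\cdot\nabla X_k=z,\qquad |V|^2=z'M^{-1}z\le|z|^2/\rho^2.$$

As a function of $s_j$, the numerator of $\partial_jV_j$ is a polynomial of degree at most $4r$ in the entries of $e^{-Gs_j}$. Such functions form a finite-dimensional, translation-invariant space of entire functions. By compactness of its unit sphere and Hurwitz's theorem, a nonzero member has at most $K$ zeros in a unit interval. Hence $V_j$ has at most $K$ intervals of monotonicity in $s_j$, and $\int_{I_j}|\partial_jV_j|\,ds_j\le K|z|/\rho$. Integration by parts, including the boundary terms, gives for smooth $H$
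$$|E_s[V\cdot\nabla H]|\le KR|z|\sup_C|H|.\tag{11}$$

Extend $V$ to a smooth compactly supported field using a fixed cutoff, and let $\phi_u$ be its flow. Apply (11) to $H\circ\phi_u$ and integrate over $0\le u\le1$. This shows that the laws of $\phi_1(s)$ and $s$ differ by at most $KR|z|$ in total variation.

Let $C_z$ be the set of points of $C$ at distance greater than $|z|/\rho$ from its boundary. Its complement has probability at most $2R|z|$. On $C_z$ the trajectory stays in $C$, and
$$|\phi_1(s)-s|\le|z|/\rho,\qquad X_k(\phi_1(s))=X_k(s)+z.$$
Consequently, for $Z=X_k+U_k$ and Lipschitz $g$ with $|g|\le1$,
$$|E_sg(Z+z)-E_sg(Z)|\le KR|z|+\operatorname{Lip}(g)\,\omega(z),\tag{12}$$
where $\omega(z)=E_s[\,|U_k(\phi_1(s))-U_k(s)|;\,C_z]$. By (6) and Minkowski's inequality,
$$\|\omega(z)\|_3\le K\big(\mu R+\sqrt{\mu R|z|}\big).\tag{13}$$
Inequality (12) also holds for $Z=X_k$, with $\omega=0$.

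*Step 2: Leaving one group unperturbed.* For $\mathcal J\subset\{1,2,3\}$, put
$$U_{\mathcal J}=U_0+\sum_{k\in\mathcal J}U_k,\qquad F(\mathcal J)=Ef(X+U_{\mathcal J})-Ef(X).$$
By (5) and (9), conditionally on the ages, $U_{\mathcal J}$ has mean $O(\mu Y)$ and second moment $O(\mu Y^2)$.

If $k\notin\mathcal J$, then $X_k$ is independent of $(X-X_k,U_{\mathcal J})$. The function $\bar f(y)=Ef(y+X_k)$ has gradient bounded by $1$. Its Hessian is bounded by $KR$, by (11) with $H=\partial_if(y+X_k)$. Expanding $\bar f$ about $X-X_k$ gives
$$|F(\mathcal J)|\le K\mu RY^2\qquad\text{for }\mathcal J\ne\{1,2,3\}.\tag{14}$$

*Step 3: The mixed difference.* With the signals fixed, let $\sigma_k$ be the law of $X_k+U_k$ minus the law of $X_k$. Put $\sigma=\sigma_1*\sigma_2*\sigma_3$ and $f_0=f(X_0+U_0+\cdot)$. By independence,
$$\sum_{\mathcal J}(-1)^{3-|\mathcal J|}F(\mathcal J)=E\int f_0\,d\sigma.\tag{15}$$

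We use Calderón's reproducing formula in its heat kernel form. Let $\Gamma_u$ be the heat kernel and $\psi_u=u\,\partial_u\Gamma_u$. Then
$$\textstyle\int\psi_u=0,\qquad \psi_u=2\psi_{u/2}*\Gamma_{u/2},\qquad u^4\partial_u^4\Gamma_{4u}=4^4\psi_u^{*4}.$$
Put $\Psi(u)=\int(\Gamma_{4u}*f_0)\,d\sigma$. The measure $\sigma$ has compact support and annihilates affine functions, so $u^j\Psi^{(j)}(u)=O(u^{-1/2})$ at infinity for $j\ge0$. Since $f_0$ is Lipschitz, $u^j\Psi^{(j)}(u)=O(u^{1/2})$ at zero for $j\ge1$. Thus $\Psi(0)=\frac16\int_0^\infty u^3\Psi^{(4)}(u)\,du$.

Assign one factor $\psi_u$ to each $\sigma_k$ and one to $f_0$, noting that $|\psi_u*f_0|\le K\sqrt u$. With $u=\delta^2$, we obtain
$$\Big|\int f_0\,d\sigma\Big|\le K\int_0^\infty\beta_1(\delta)\beta_2(\delta)\beta_3(\delta)\,d\delta,\qquad \beta_k(\delta)=\int|\psi_{\delta^2}*\sigma_k|\,dy.\tag{16}$$

There are three bounds on $\beta_k$. First, $\beta_k\le K$. Second, $\beta_k\le K\delta^{-1}E_s|U_k|$, because $\int|\nabla\psi_{\delta^2}|\le K/\delta$. For the third, test against any $\tilde g$ with $|\tilde g|\le1$. Use the first two identities for $\psi$, and apply (12) to $g=\Gamma_{\delta^2/2}*\tilde g$, whose Lipschitz constant is at most $K/\delta$. This gives
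$$\beta_k(\delta)\le K\int|\psi_{\delta^2/2}(z)|\big(R|z|+\omega(z)/\delta\big)\,dz.$$
Combining the three bounds with (5) and (13),
$$\|\beta_k(\delta)\|_3\le K\min\Big\{\frac{\sqrt\mu\,Y}{\delta},\ R\delta+\min\big(1,\sqrt{\mu R/\delta}\big)\Big\}.$$
Put $\delta_0=\mu^{1/4}R^{-1/2}$. By Hölder's inequality, the expectation of (16) is at most a constant times
$$\int_{\delta_0}^\infty\frac{\mu^{3/2}Y^3}{\delta^3}\,d\delta+\int_0^{\delta_0}R^3\delta^3\,d\delta+\int_0^\infty\min\big(1,(\mu R/\delta)^{3/2}\big)\,d\delta\le K\mu RY^3.$$
Together with (14) and (15), this proves the lemma. $\square$

### 4.2. Availability of Spanning Groups

Let $\mathcal D=\{a_j-a_i:i\ne j\}$. For a real unit vector $\xi$ and $d\in\mathcal D$, put
$$p_{\xi,d}(s)=\xi'Ge^{-Gs}d,\qquad [p](s)=\sum_{k<r}|p^{(k)}(s)|.$$
Every $p=p_{\xi,d}$ solves the same linear differential equation of order $r$ with constant coefficients. Hence there is a constant $K_1$ such that
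$$[p](\tilde s)+|\dot p(\tilde s)|\le K_1[p](s)\qquad\text{for }|s-\tilde s|\le1.\tag{17}$$

We use the classical sublevel set bound [18]. It states that if $k\ge1$ and a smooth real function satisfies $|g^{(k)}|\ge1$ on an interval, then the part of that interval where $|g|\le\eta$ has measure at most $C_k\eta^{1/k}$. On any interval of a sufficiently small fixed length, some derivative $p^{(k)}$ with $k<r$ stays above $c\sup[p]$ in modulus. Therefore, for $p\not\equiv0$, small $\eta$, and $S\ge1$,
$$\big|\{s\in[0,S]:|p(s)|\le\eta[p](s)\}\big|\le KS\eta^{1/r}.\tag{18}$$

The next lemma is a quantitative form of the Hautus eigenvector test [19].

**Lemma IV.2** For every real unit vector $\xi$ there is a left eigenpair $(\lambda,v)$ such that
$$[p_{\xi,d}](s)\ge c(1+s)^{-r}e^{-s\operatorname{Re}\lambda}\qquad\text{for all }s\ge0\text{ and all }d\in\mathcal D\text{ with }vd\ne0.$$
The constant does not depend on $\xi$.

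**Proof.** Let $P_\lambda$ be the spectral projections of $G$, and let $\mathcal E_\lambda$ be the left generalized eigenspaces. Put $n_d(w)=\sum_{k<r}|wG^kd|$. For $\mathcal D_0\subset\mathcal D$, consider the subspace
$$\{w\in\mathcal E_\lambda:n_d(w)=0\text{ for all }d\in\mathcal D_0\}.$$
It is invariant under $w\mapsto wG$. So either it contains a left eigenvector, or it is zero and $\max_{d\in\mathcal D_0}n_d(w)\ge c_0|w|$ on $\mathcal E_\lambda$. One constant $c_0>0$ serves for the finitely many pairs $(\lambda,\mathcal D_0)$.

Choose $\lambda$ so that $w=\xi'P_\lambda$ has norm at least $1/r$, and take $\mathcal D_0=\{d:n_d(w)<c_0|w|\}$. The second alternative is then impossible, so some eigenvector $v\in\mathcal E_\lambda$ annihilates $\mathcal D_0$. Thus $vd\ne0$ implies $n_d(w)\ge c_0/r$.

Finally, $P_\lambda G^k=(P_\lambda G^{k-1}e^{Gs})\,Ge^{-Gs}$. The first factor is a linear combination of $I,G,\dots,G^{r-1}$ with coefficients $O((1+s)^re^{s\operatorname{Re}\lambda})$. Hence $n_d(w)\le K(1+s)^re^{s\operatorname{Re}\lambda}[p_{\xi,d}](s)$. $\square$

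Realize $\alpha(\cdot)$ by a Poisson clock of rate $\bar q=\max_i|q_{ii}|$ and an independent chain $\zeta$ with transition matrix $I+Q/\bar q$, which takes one step at each clock point. For each $d\in\mathcal D$, color the jumps with vector $d$ cyclically $1,2,3,1,\dots$ in order of increasing age.

Let $T\ge T_0$ be an integer, where $T_0$ is a large constant. Let $\ell=\ell_T$ be the largest integer power of $2$ not exceeding $T^{-2r(6m_0+9)}$. The grid $\ell\mathbb Z$ divides the age interval $[0,t]$ into *cells*. Let $\mathcal G_T$ be generated by $\zeta$ and the numbers of clock points in the cells. These $\sigma$-algebras increase with $T$, and $\mathcal G_T$ determines the vector, color and cell of every jump.

Group $k$ at level $T$ consists of the jumps of color $k$ that are the only clock point in a full cell contained in $[0,T/\lambda_0]$. Call level $T$ *good* if all three groups are $\ell e^{-T}$-spanning. This event belongs to $\mathcal G_T$.

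**Lemma IV.3** $P(\text{level }T\text{ is not good})\le KT^K(e^{-\theta T}+e^{-\kappa_*t})$.

**Proof.** Let $I$ be a cell with left endpoint $s$. Call $(I,d)$ *$\xi$-regular* if $p=p_{\xi,d}$ satisfies
$$|p(s)|\ge K_1\ell[p](s)+\ell e^{-T}.\tag{19}$$
By (17), this implies $\inf_I|p|\ge\ell e^{-T}$. Let $F_\xi$ be the event that some group contains no jump whose cell and vector form a $\xi$-regular pair. If level $T$ is not good, then some $F_\xi$ occurs.

Each condition (19) is determined by the signs of at most $2^{r+1}$ affine functions of $\xi$. There are at most $KT^K$ relevant pairs $(I,d)$, and $m$ affine functions on $\mathbb R^r$ have at most $Km^r$ sign patterns. Thus there are at most $KT^K$ distinct events $F_\xi$. It suffices to bound $P(F_\xi)$ uniformly in $\xi$.

Fix $\xi$ and take $(\lambda,v)$ from Lemma IV.2. Let $S$ be $\min(t,T/\operatorname{Re}\lambda)$ rounded down to a multiple of $\ell$. Then $1\le S\le KT$. Let $Z$ be the union of the cells $I\subset[0,S]$ for which $(I,d)$ is not regular for some $d$ with $vd\ne0$.

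For such $d$, Lemma IV.2 gives $[p]\ge cT^{-r}e^{-T}$ on $[0,S]$. Since $T^r\le\ell^{-1/2}$, failure of (19) and (17) imply $|p|\le K\sqrt\ell\,[p]$ throughout the cell. By (18),
$$|Z|\le KS\ell^{1/(2r)}.$$

Call a jump *effective* if its age is less than $S$ and its vector satisfies $vd\ne0$. Call a clock point of age less than $S$ *spoiled* if it lies in $Z$ or shares its cell with another clock point. Let $J$ and $J_0$ count the effective jumps and the spoiled points. On $F_\xi$, all effective jumps of some color are spoiled. The cyclic coloring then gives
$$J\le3J_0+2|\mathcal D|.\tag{20}$$

Let $N_0$ be the number of clock points of age less than $S$. Its Poisson law gives $P(N_0>T^2)\le e^{-T^2+KT}\le Ke^{-\theta T}$.

Condition on $\zeta$, on $N_0$, and on the number of older points. These determine $J$, while the $N_0$ ages are distributed as independent uniform points of $[0,S]$. Suppose $N_0\le T^2$, and place the points one at a time. Each lands in $Z$ or in an occupied cell with conditional probability at most $K\ell^{1/(2r)}+T^2\ell\le K\ell^{1/(2r)}$. The number $J_0$ is at most twice the number of such landings. With $u=T^{-m_0-1}$, the conditional probability of $J_0\ge k$ is therefore at most
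$$\big(KT^2\ell^{1/(2r)}\big)^{k/2}\le(u^3/2)^k,\tag{21}$$
provided $T_0$ is large.

If $\pi$ is the law of $\alpha(t-S)$, the generating function of the jump count is
$$Eu^J=\pi\exp\{S[Q_v+u(Q-Q_v)]\}\mathbf 1.$$
For $s\le S$ we have $|e^{sQ_v}|\le KT^{m_0}e^{-\kappa(v)s}$. Variation of constants and Gronwall's inequality give
$$Eu^J\le KT^{m_0}e^{-\kappa(v)S}\exp(KT^{m_0}uS)\le KT^{m_0}e^{-\kappa(v)S}.$$
Now use (20), (21) and $P(J\le j)\le u^{-j}Eu^J$:
$$P(F_\xi)\le Ke^{-\theta T}+\sum_{k\ge0}(u^3/2)^k\,u^{-3k-2|\mathcal D|}Eu^J\le Ke^{-\theta T}+KT^Ke^{-\kappa(v)S}.$$
By (3), $e^{-\kappa(v)S}\le K(e^{-\theta T}+e^{-\kappa_*t})$. $\square$

**Completion of the Proof of Theorem III.1(i).** By (10), we may replace $(\varsigma_n,\alpha_n)$ with $(\hat\varsigma_n,\alpha(t))$ at cost $K\mu$. Put
$$T_*=\big\lfloor\min(\tfrac12|\log\mu|,\Lambda t)\big\rfloor.$$
If $T_*<T_0$, then $t$ is bounded, and Theorem III.3 gives the assertion.

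Otherwise, let $\tau$ be the first good level. The event $\{\tau=T\}$ belongs to $\mathcal G_T$. On it, condition on $\mathcal G_T$ and on all clock points outside the three groups. Then $\alpha(t)$ is fixed, and the ages in the groups are independent and uniform on their cells. Lemma IV.1 applies with $R\le KT^Ke^T$.

Comparison with the Poisson clock gives $Ee^Y\le K$. By Lemma IV.3 at level $T-1$ (or trivially, if $T=T_0$),
$$E[Y^3;\tau=T]\le T^6P(\tau\ge T)+E[Y^3;Y>T^2]\le KT^K(e^{-\theta T}+e^{-\kappa_*t}).$$
On $\{\tau>T_*\}$ we use (9). Altogether,
$$W_n\le K\mu+K\mu\sum_{T=T_0}^{T_*}T^Ke^T(e^{-\theta T}+e^{-\kappa_*t})+K\sqrt\mu\,T_*^K(e^{-\theta T_*}+e^{-\kappa_*t}).$$

We bound the three kinds of terms, using $e^{T_*}\le\mu^{-1/2}$ and $T_*\le\Lambda t$.

- The terms containing $e^{-\kappa_*t}$ total at most $K\sqrt\mu\,t^Ke^{-\kappa_*t}$.
- The sum $\mu\sum T^Ke^{(1-\theta)T}$ is at most $K\mu$ if $\theta>1$, and at most $K\mu^{(1+\theta)/2}|\log\mu|^K$ otherwise.
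- The term $\sqrt\mu\,T_*^Ke^{-\theta T_*}$ is at most $K\mu^{(1+\theta)/2}|\log\mu|^K+K\sqrt\mu\,t^Ke^{-\kappa_*t}$, since $\theta\Lambda\ge\kappa_*$.

This proves (i). $\square$

## V. Lower Order Estimates

Assume (A3) throughout this section. Until its last paragraph, let $p_0=\nu$.

**Lemma V.1** For every fixed parameter path and every real unit row vector $w$, we have $\operatorname{Var}(w\hat\varsigma_n)\ge c\mu$.

**Proof.** Conditioning on the regressors and using (A3),
$$\operatorname{Var}(w\hat\varsigma_n)\ge c_e\mu^2E\sum_{k<n}|w\Phi_{n,k+1}\mathrm{Sgn}(\varphi_k)|^2.$$
With $m=\lceil1/\mu\rceil\le n$, telescoping gives
$$w(I-\Phi_{n,n-m})=\mu\sum_{k=n-m}^{n-1}w\Phi_{n,k+1}\mathrm{Sgn}(\varphi_k)\varphi_k'.$$
The left side has $L^2$ norm at least $c$, by (5) and the invertibility of $I-e^{-G}$. The Cauchy–Schwarz inequality now yields $c\le Km\operatorname{Var}(w\hat\varsigma_n)$. $\square$

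**Lemma V.2** There is a coupling of the two chains, independent of the signals, with the following property. Let $E^*$ denote conditioning on both chains, and put $X=x(t)$ and $U=\varsigma_n-X$. There is a function $\bar Y\ge1$ of the chains with $Ee^{\bar Y}\le K$ such that, for every complex unit row vector $v$,
$$|E^*U|\le K\mu\bar Y,\qquad (E^*|U|^4)^{1/4}\le K(\sqrt\mu+\mu\bar Y),\qquad E^*|vU|^2\ge c\mu.\tag{22}$$

**Proof.** Construct both chains backward in time. The reversed generator $\tilde Q$ has entries $\nu_jq_{ji}/\nu_i$, and the reversed discrete chain has transition matrix $I+\mu\tilde Q$. The two have the same embedded jump chain.

Let $\check\alpha(s)$, $s\ge0$, be the reversed continuous chain. Denote its holding times by $H_0,H_1,\dots$, and its jump times by $s_k=H_0+\dots+H_{k-1}$. If $q$ is the exit rate of the $k$th state visited, put
$$H_k^\mu=\mu\big\lceil qH_k/|\log(1-\mu q)|\big\rceil.$$
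These are the required geometric holding times. The path $\check\alpha^\mu$ built from them therefore realizes $s\mapsto\alpha_{n-1-\lfloor s/\mu\rfloor}$. Moreover, $H_k^\mu\ge H_k/2$ and $|H_k^\mu-H_k|\le K\mu(1+H_k)$.

Set $\bar Y=1+\sum_{k\ge1}e^{-\gamma s_k/2}$. Comparison with a Poisson process gives $Ee^{\bar Y}\le K$. We have
$$X=X_t:=e^{-Gt}\varsigma_0+\int_0^tGe^{-Gs}\check\alpha(s)\,ds.\tag{23}$$
Define $X^\mu$ in the same way from $\check\alpha^\mu$.

Pass from one path to the other by changing one holding time at a time. Changing $H_k$ leaves the path unaltered before age $s_{k+1}/2$ and translates its later part. On $[s,\infty)$, the kernel in (23), extended by zero beyond $t$, has supremum and total variation at most $Ke^{-\gamma s}$. Hence
$$|X-X^\mu|\le K\mu\sum_k(1+H_k)e^{-\gamma s_{k+1}/2}\le K\mu\bar Y.$$
The quantity $Y$ of the discrete path is at most $\bar Y$. Applying (9) to that path gives the first two estimates in (22). Lemma V.1, applied to the real and imaginary parts of $v$, gives the third. $\square$

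**Lemma V.3** $W_n\ge c\mu$.

**Proof.** Fix a real unit row vector $w$, and put $\bar x_t=\operatorname{ess\,sup}wX_t$. By (23), $t\mapsto X_t$ extends to a continuous map from $[1,\infty]$ into $L^\infty$. Taking a finite $\eta/3$-net of its range shows that
$$p(\eta):=\inf_{t\ge1}P(wX_t\ge\bar x_t-\eta)>0\qquad\text{for every }\eta>0.$$

Let $F$ have three bounded derivatives and equal the exponential function on $(-\infty,1]$. For $L\ge1$, put $f(y)=F(L(wy-\bar x_t))$. Then $0<f(X)\le1$ and $Ef(X)\ge p(\eta)e^{-\eta L}$. Taylor's formula and (22) give
$$Ef(\varsigma_n)-Ef(X)\ge\mu\,Ef(X)\Big[cL^2-KL\frac{E[f(X)\bar Y]}{Ef(X)}\Big]-KL^3\mu^{3/2}.$$
By Jensen's inequality,
$$\frac{E[f(X)\bar Y]}{Ef(X)}\le\log\frac{E[f(X)e^{\bar Y}]}{Ef(X)}\le K+\eta L+\log\frac1{p(\eta)}.$$
Choose $\eta$ small and then $L$ large, so that the bracket is at least $1$. These choices do not depend on $t$ or $\mu$. The difference of expectations is then at least $c\mu$, and $f$ has a fixed Lipschitz constant. $\square$

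**Completion of the Proof of Theorem III.1(ii).** Take a left eigenpair $(\lambda,v)$ and $z\in\mathbb C$. The function $f(y)=|vy-z|$ is convex and 1-Lipschitz. By Jensen's inequality and (22),
$$E^*f(\varsigma_n)-f(X)\ge-K\mu\bar Y.$$
On $\{\bar Y\le\mu^{-1/2}\}$, Hölder's inequality gives, for some $c_1>0$,
$$E^*|vU|\ge\frac{(E^*|vU|^2)^{3/2}}{(E^*|vU|^4)^{1/2}}\ge3c_1\sqrt\mu.$$
If also $f(X)\le c_1\sqrt\mu$, then $E^*f(\varsigma_n)-f(X)\ge E^*|vU|-2f(X)\ge c_1\sqrt\mu$.

Since $P(\bar Y>\mu^{-1/2})\le K\sqrt\mu$, it follows that $W_n\ge c_1\sqrt\mu\,P(f(X)\le c_1\sqrt\mu)-K\mu$. Lemma V.3 absorbs the last term, so
$$W_n\ge c\sqrt\mu\,\sup_{z\in\mathbb C}P\big(|vx(t)-z|\le c_1\sqrt\mu\big).\tag{24}$$

The bounded process $vx$ solves $v\dot x=\lambda(v\alpha-vx)$. For a large constant $K_2$, put
$$S=\min\Big\{t,\ \frac{\frac12|\log\mu|+K_2}{\operatorname{Re}\lambda}\Big\}.$$
Suppose that $v\alpha(\cdot)$ equals a constant $z_0$ on $[t-S,t]$. If $S<t$, then $|vx(t)-z_0|\le c_1\sqrt\mu$. If $S=t$, then $vx(t)$ equals the nonrandom number $z_0+e^{-\lambda t}(v\varsigma_0-z_0)$.

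The probability that $v\alpha(\cdot)$ is constant on this interval is $\nu e^{SQ_v}\mathbf 1\ge(\min_i\nu_i)e^{-\kappa(v)S}$, because the sum of the entries of a nonnegative matrix dominates its spectral radius. There are at most $m_0$ possible values of $z_0$. Thus (24) gives
$$W_n\ge c\sqrt\mu\,\max\big\{e^{-\kappa(v)t},\ \mu^{\kappa(v)/(2\operatorname{Re}\lambda)}\big\}.$$
Maximizing over eigenpairs and using Lemma V.3 proves (ii) for $p_0=\nu$.

For general $p_0$, couple each chain with its stationary version so that they disagree at time $s$ with probability at most $Ke^{-cs}$. By (4) and the bound on $\Phi$, this changes $W_n$ by at most $Ke^{-ct}$. For $t\ge K|\log\mu|$ the change is $O(\mu^2)$, and (ii) follows. $\square$

## VI. Examples and Further Remarks

### 6.1. Examples

In the following examples the regressor components are independent symmetric signs, so $G=I$. The noise is i.i.d., bounded, centered, of positive variance, and independent of the regressors.

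*A fractional rate.* Take $r=1$, $\mathcal M=\{-1,0,1\}$, and the generator simulated in [1], whose exit rates are $0.6,0.5,0.5$. Then $\theta=1/2$, and the long-run distance is $\mu^{3/4}$ up to logarithms. For $\varepsilon=\beta\mu$, the exponent is $\min\{1,(2+\beta)/4\}$.

*The geometry of the states matters.* Let $r=2$, let the states be the vertices of a triangle, and let all off-diagonal rates equal $q$. Each state is left at rate $2q$. However, a vector $v$ orthogonal to an edge has $\kappa(v)=q$, and so $\theta=q$.

*A logarithm can be necessary.* On the same triangle, let the chain move cyclically at rate $q\le1$. Again $\theta=q$. The stationary chain remains in $\{a_1,a_2\}$ for time $S$ with probability at least $qSe^{-qS}/3$. Estimate (24) gives $\liminf_nW_n\ge c\mu^{(1+q)/2}|\log\mu|$. Thus, for every $0<\theta\le1$, Corollary III.2(ii) would be false without a logarithmic factor.

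### 6.2. Further Remarks

The proofs use the sign operator only as a bounded function of the regressor. Under the corresponding form of (A2), the same theorems therefore hold for the LMS algorithm of [3] and for regularized normalized LMS with bounded signals.

Three questions remain open here: the exact power of the logarithm when $0<\theta\le1$, the sharp rate in distribution when $\varepsilon/\mu$ tends to zero or infinity, and the extension to unbounded signals.
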